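# Forecasting Public Sentiments from Polls with Finitely Many Answers via One-Dimensional Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts based on the Mean Field Games system start from the value function and the density, and a pollster sees neither. We prove that one question with finitely many answers, asked during an arbitrarily short time, can replace both. The system is posed on an interval. It has a quadratic Hamiltonian with a known constant coefficient and a known bounded interaction kernel of arbitrary sign. If the thresholds between the answers repeat a Diophantine pattern finely enough, then the shares of the answers determine every equilibrium. Under a stronger Diophantine condition, the state during the polling period is recovered with Lipschitz stability, and the future with every Hölder exponent below the optimal one. No a priori bound on the solution is assumed. For a fixed duration of the game and a large interaction strength $\kappa$, it suffices to offer $O(\sqrt\kappa\ln\kappa)$ answers, while the order $\sqrt\kappa$ is necessary in the worst case. The main tool is a Carleman estimate in imaginary time.

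## 1. Introduction

Mean Field Games (MFGs), introduced by Lasry and Lions [20] and by Huang, Malhamé and Caines [10], describe large populations of rational agents. Klibanov, McGoff and Truong [18] proposed to use them for forecasting public sentiments. Their method takes as input the value function $u(x,0)$ and the density $m(x,0)$, and they express the hope that past surveys can supply these two functions. But a survey only reports how the respondents split between a few answers. This paper asks whether that information is enough.

We consider the Mean Field Games System (MFGS) on the interval of sentiments $\Omega=(0,1)$:

$$
\begin{gathered}
u_t+u_{xx}-\frac r2u_x^2+\int_\Omega K(x,y)m(y,t)\,dy=0,\\
m_t-m_{xx}-(rmu_x)_x=0 .
\end{gathered}\tag{1.1}
$$

Here $r\ne0$ is a constant, as in the computations of [5, 18], and $K$ is any bounded kernel. Both are known. There are four obstacles:

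1. The state has infinitely many degrees of freedom, while a poll returns finitely many numbers.
2. The function $u$ is not observed anywhere.
3. The system is nonlinear, nonlocal and in general not monotone.
4. The polling period is short, so long time asymptotics are unavailable.

**Definition 1.1.** A *scale* is a finite set of thresholds in $[0,1]$. Its *answers* are the intervals into which it divides $\Omega$. A scale is *determining* on a time interval if any two equilibria giving the same mass to each answer during that interval coincide at all times, up to an additive constant in $u$.

Let the game last for $-T_0<t<T$, let $t=0$ be the present, and let $|r|\,\|K\|_\infty/2\le\kappa$. We construct explicit scales, depending only on $\kappa,T_0,T$, with the following properties.

- They are determining on $(-\tau,0)$, however small $\tau>0$ is (Theorem 5.1).
- The state at any time in $(-\tau,0)$ depends Lipschitz continuously on the polls (Theorem 6.1).
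- The state at a time $t\in[0,T)$ depends on the polls with every Hölder exponent below $1-t/T$ (Theorem 7.1).
- They have $O(\sqrt\kappa\ln\kappa)$ answers as $\kappa\to\infty$ with $T_0,T$ fixed. Three answers suffice if $\kappa$ is small and $T_0,T$ are large.

These statements are nearly sharp (section 8). No scale with fewer than a constant multiple of $\sqrt\kappa$ answers works for all kernels of strength $\kappa$. Already for $K=0$, equally spaced thresholds never work, the exponent $1-t/T$ cannot be exceeded, and the Lipschitz estimate for short polling periods fails in every higher dimension.

The closest results for the MFGS use data on the value function. Hölder stability from $u$ and $m$ at one time was proved in [17, 22]. Lipschitz stability and unique continuation from interior or lateral data were proved in [11, 12, 22]. In [5], the whole density is estimated from continuous sentiment scores, and the second equation (1.1) is then solved for $u_x$. Finitely many time series are used in [19] for linear-quadratic-Gaussian games, where the distribution itself has finitely many parameters.

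Two other lines of work are related. Finitely many nodes or volume elements determine solutions of dissipative equations as $t\to\infty$ or on the attractor [8, 13, 14]. For the heat equation, Dolecki [6] showed that observability from one point in finite time is governed by the arithmetic of that point, see also [21]. His method rests on eigenfunction expansions, which are unavailable for the time dependent system satisfied by the difference of two equilibria. To our knowledge, exact determination of all equilibria of (1.1) from finitely many answers is new.

Our apparatus is a Carleman estimate. Such estimates entered the MFG theory in [16]. Here the weight is placed on a segment of *imaginary* time, along which the MFGS becomes a pair of Schrödinger equations. We borrow the Hopf–Cole transformation of quadratic MFGs [9, 23], the passage from resolvent bounds to observability [3], the use of analyticity to improve Hölder estimates to Lipschitz ones [2, 7], and logarithmic convexity [1].

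Section 2 states the problem. Section 3 contains the Carleman estimate. In section 4 we extend equilibria to complex times. Uniqueness is proved in section 5, Lipschitz stability in section 6, and the accuracy of the forecast in section 7. Section 8 contains the counterexamples.

## 2. Statement of the Problem

An *equilibrium* is a real solution $(u,m)$ of (1.1) which belongs to $W_p^{2,1}(\Omega\times(t_1,t_2))$ for all $p<\infty$ and all $-T_0<t_1<t_2<T$, and satisfies

$$
u_x=m_x=0\ \text{ at }x=0,1,\qquad m\ge0,\qquad \int_\Omega m\,dx=1 .
$$

Nothing is assumed as $t\to-T_0$ or $t\to T$. Let $|r|\,\|K\|_\infty/2\le\kappa$ and $d=\min(T_0,T)$, and denote

$$
L=d^{-1}+d^{-1/2}+\sqrt\kappa\,\ln(2+\kappa).\tag{2.1}
$$

Fix $\tau\in(0,d/2]$. Knowing the shares of the answers of a scale $S$ is the same as knowing

$$
P(x,t)=\int_0^xm(y,t)\,dy,\qquad x\in S .
$$

**Forecasting Problem from Polls.** Given $P(x,t)$ for $x\in S$ and $-\tau<t<0$, find $m$ and $u_x$ for $t<T$.

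For two equilibria we measure the discrepancies of the data and of the states by

$$
\delta=\sup_{x\in S,\ -\tau<t<0}|P_1-P_2|(x,t),
$$

$$
E(t)=\|(m_1-m_2)(\cdot,t)\|_{L_2(\Omega)}+\min_{c\in\mathbb R}\|(u_1-u_2)(\cdot,t)-c\|_{L_2(\Omega)} .
$$

**Definition 2.1.** A *pattern of exponent* $\sigma\in[0,1)$ is a finite set $\Xi\subset[0,1)$ containing $0$ such that, for some $c_0>0$,

$$
\max_{\xi\in\Xi}\operatorname{dist}(q\xi,\mathbb Z)\ge c_0q^{\sigma-1},\qquad q=1,2,\dots\tag{2.2}
$$

For an integer $n\ge1$, the corresponding scale is

$$
S_n=\{\operatorname{dist}(2x/n,\,2\mathbb Z):\ x\in\Xi+\mathbb Z\}.
$$

Thus the pattern is repeated with the step $2/n$ and folded into $[0,1]$. The scale $S_n$ has at most $n|\Xi|$ answers.

**Remark 2.2.** The set $\{0,\sqrt2-1\}$ is a pattern of exponent $0$. The set $\{0,\sqrt[3]2-1,\sqrt[3]4-1\}$ is a pattern of exponent $1/2$ by Perron's theorem [4, Chapter V]. By the Borel–Cantelli lemma, almost every set $\{0,\xi_1,\xi_2\}$ is a pattern of every exponent $\sigma<1/2$.

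Below, $C$ denotes positive numbers depending at most on the pattern and its exponent. Numbers $C_*$ may also depend on $n,r,\kappa,T_0,T,\tau$ and on the times and exponents fixed in a statement. No constant depends on the equilibria.

## 3. Carleman Estimates

Let $X=\Xi+\mathbb Z$, $I=[0,2]$, $J=[-2,4]$ and $\mathbf e=(1,-1)$. For a complex valued pair $w=(z,v)$ put $\mathcal Aw=(z'',-v'')$. For a closed interval $B$ define

$$
[w]_B=\min_{c\in\mathbb C}\|w-c\mathbf e\|_{L_2(B)},
$$

$$
\{w\}_B^2=\min_{c\in\mathbb C}\Big(\|w-c\mathbf e\|_{L_2(B)}^2+\sum_{x\in X\cap B}\big(|w(x)-c\mathbf e|^2+|w'(x)|^2\big)\Big),
$$

$$
\mathcal O_B(w)^2=\sum_{x\in X\cap B}|z'(x)-v'(x)|^2+\sum_{x,y\in X\cap B}\Big|\int_x^y(z+v)\Big|^2 .
$$

These seminorms come from inner products, so Plancherel's theorem applies to them. They vanish on $\mathbf e$, which will correspond to the additive constant in $u$. The last one will correspond to the polls. Fix a real $\beta\in C_0^\infty(0,2)$ with $\int\beta=1$.

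**Lemma 3.1.** *For every $\eta\in(0,1]$ there is a number $C_\eta$, depending only on $\eta$ and the pattern, such that for all $\zeta\in\mathbb C$ and $w\in H^2(J)^2$*

$$
\Theta(\zeta)[w]_I+\{w\}_I\le C_\eta\big([\zeta w-\mathcal Aw]_J+\mathcal O_J(w)\big)+\eta(1+|\operatorname{Im}\zeta|)[w]_J,\tag{3.1}
$$

*where $\Theta(\zeta)=1+|\operatorname{Im}\zeta|+|\zeta|^{\sigma/2}$.*

*Proof.* **Step 1. Bounded $\zeta$.** We claim that, for $\zeta$ in a bounded set and $w\perp\mathbf e$ in $L_2(J)$, the norm $\|w\|_{H^2(J)}$ is at most a constant times $[\zeta w-\mathcal Aw]_J+\mathcal O_J(w)$.

If not, take a violating sequence normalized in $H^2$. A subsequence converges in $H^1$, and then in $H^2$ by the equations. Its limit $w\ne0$ satisfies $w\perp\mathbf e$, $\mathcal O_J(w)=0$ and

$$
z''=\zeta z-c,\qquad v''=-\zeta v-c
$$

for some $\zeta,c\in\mathbb C$. The function $y=z'-v'$ obeys

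$$
y'=\zeta(z+v),\qquad (z+v)'''=\zeta y,\qquad y''''=\zeta^2y .
$$

Extend $y$ to $\mathbb R$ by the last equation. The shift by $1$ is an invertible map of the four-dimensional space of its solutions. Since $y=0$ on $\Xi+\{0,1,2,3\}$, the Cayley–Hamilton theorem gives $y=0$ on $X$.

If $\zeta=0$, then $y$ is a cubic, so $y\equiv0$. Suppose that $\zeta\ne0$ and $y\not\equiv0$. The solutions vanishing on $X$ form a nonzero shift invariant space, which therefore contains an eigenfunction of the shift. This eigenfunction is a combination of exponentials $e^{\nu x}$ with $\nu^4=\zeta^2$ and with the same value of $e^\nu$. Such $\nu$ lie on a line, while the four roots form a square, so at most two occur. Since the eigenfunction vanishes at $0$, it is a multiple of $e^{\nu x}(1-e^{2\pi iqx})$ with an integer $q\ge1$. Its vanishing on $\Xi$ contradicts (2.2).

Thus $y\equiv0$. Then $\int_0^x(z+v)$ is a cubic vanishing on $X\cap J$, so $z+v=0$. Hence $z'=v'=0$ and $w$ is a multiple of $\mathbf e$. This contradiction proves the claim, and (3.1) follows on bounded sets of $\zeta$.

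**Step 2. Two estimates for $|\zeta|\ge1$.** In the rest of this proof $\|\cdot\|$ is the norm of $L_2(J)$. Adding a multiple of $\mathbf e$ to $w$, we arrange that $F=(F_1,F_2)=\zeta w-\mathcal Aw$ satisfies $\|F\|=[F]_J$. The identity

$$
\zeta\int\beta(z-v)=\int\beta(F_1-F_2)+\int\beta''(z+v)
$$

gives

$$
\|w\|\le C[w]_J+C|\zeta|^{-1}\|F\| .\tag{3.2}
$$

Let $\nu$ and $\nu_*$ be square roots of $\zeta$ and $-\zeta$ with real parts $\alpha,\alpha_*\ge0$, and let $k=|\nu|$. Then

$$
|\operatorname{Im}\nu|=\alpha_*,\qquad k^2=\alpha^2+\alpha_*^2,\qquad|\operatorname{Im}\zeta|=2\alpha\alpha_* .
$$

If $\alpha\ge1$, then

$$
k\alpha\|z\|_{L_2(I)}+\max_I(|z|+|z'|)\le C\|F\|+Cke^{-\alpha}\|w\| .\tag{3.3}
$$

Indeed, the function $z_0=(2\nu)^{-1}\int_Je^{-\nu|x-y|}F_1(y)\,dy$ satisfies $k\alpha\|z_0\|\le\|F\|$ and $k|z_0|+|z_0'|\le\|F\|$. Also,

$$
z-z_0=A_1e^{-\nu(x+2)}+A_2e^{-\nu(4-x)} .
$$

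These two exponentials have squared norms $(1-e^{-12\alpha})/(2\alpha)$, and their inner product is at most $6e^{-6\alpha}$ in modulus. Hence $|A_1|+|A_2|\le C\sqrt\alpha\,\|z-z_0\|$. Both exponentials are bounded by $e^{-2\alpha}$ on $I$, and (3.3) follows. The same estimate holds for $v$, with $\alpha_*$ in place of $\alpha$.

**Step 3. The case $\alpha,\alpha_*\ge R$,** where $R\ge1$. Here $\Theta\le Ck\min(\alpha,\alpha_*)$ and $k\le|\operatorname{Im}\zeta|$. By (3.2) and (3.3), the left side of (3.1) is at most

$$
C\|F\|+Ce^{-R}|\operatorname{Im}\zeta|\,[w]_J .
$$

Fix $R$ with $Ce^{-R}\le\eta$.

**Step 4. The case $\alpha\le R$ and $k\ge2R$.** Constants in this step depend on $R$. Put

$$
Z=\|F\|+\mathcal O_J(w)+ke^{-k/2}\|w\| .
$$

Since $\alpha_*\ge k/2$, estimate (3.3) for $v$ gives

$$
\Theta\|v\|_{L_2(I)}+\max_I(|v|+|v'|)\le C_RZ .
$$

By the definition of $\mathcal O_J$, we then have $|z'|\le C_RZ$ on $X\cap I$. Variation of constants gives, on $I$,

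$$
k|z(x)-z(0)\cosh\nu x|+|z'(x)-z(0)\nu\sinh\nu x|\le C_RZ .\tag{3.4}
$$

Write $\alpha_*=\pi q+\vartheta$ with an integer $q\geq 0$ and $|\vartheta|\le\pi/2$. Then

$$
|\sin\alpha_*|\ge2|\vartheta|/\pi,\qquad|\sin\alpha_*\xi|\ge|\sin\pi q\xi|-|\vartheta|\quad(\xi\in\Xi).
$$

By (2.2), or by $\alpha_*\ge1$ if $q=0$, some $x\in\Xi\cup\{1\}$ satisfies $|\sin\alpha_*x|\ge k^{\sigma-1}/C$. Since $|\sinh\nu x|^2=\sinh^2\alpha x+\sin^2\alpha_*x$, at this point

$$
|\nu\sinh\nu x|\ge(k\alpha+k^\sigma)/C\ge\Theta/C .
$$

So (3.4) gives $\Theta|z(0)|\le C_RZ$. As $\Theta\le C_Rk$, it also gives $\Theta\max_I|z|\le C_RZ$. Thus the left side of (3.1) is at most $C_RZ$, and (3.2) proves (3.1) once $k$ is large.

The case $\alpha_*\le R$ is symmetric. The remaining $\zeta$ form a bounded set and are covered by Step 1. ∎

Now let $w$ depend on the imaginary time $t=is$, so that $\partial_t=-i\partial_s$. Denote

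$$
\mathcal R(w)=[\partial_tw-\mathcal Aw]_J+\mathcal O_J(w).
$$

Our Carleman Weight Function and its companion are

$$
\varphi_\lambda(s)=\cos^\lambda(s/\lambda),\qquad\widetilde\varphi_\lambda(s)=\cos^{\lambda-1}(s/\lambda),\qquad|s|\le\pi\lambda/2 .
$$

We write $\|\cdot\|_2$ for the $L_2$ norm in $s$ or in the dual variable $\xi$, and $\widehat w$ for the unitary Fourier transform in $s$. Fix $\chi\in C_0^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$.

**Theorem 3.2.** *Let $w$ be a $C^1$ function of $s$ with values in $H^2(J)^2$.*

*1. For every $\eta\in(0,1]$ there are numbers $\lambda_0$ and $C_\eta$, depending only on $\eta$ and the pattern, such that if $\lambda\ge\lambda_0$ and $w$ is defined for $|s|\le\pi\lambda/2$, then*

$$
\|\widetilde\varphi_\lambda[w]_I\|_2+\|\varphi_\lambda\{w\}_I\|_2\le C_\eta\|\varphi_\lambda\mathcal R(w)\|_2+\eta\|\widetilde\varphi_\lambda[w]_J\|_2 .\tag{3.5}
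$$

*2. If $w$ is defined for all real $s$ and has compact support in $s$, then*

$$
\big\||\xi|^{\sigma/2}[\widehat w]_I\big\|_2+\|\{w\}_I\|_2\le C\|\mathcal R(w)\|_2+C\|[w]_J\|_2 .\tag{3.6}
$$

*Proof.* Let $w$ have compact support and let $\gamma\in\mathbb R$. Apply (3.1) with $\zeta=\xi-i\gamma$ to the Fourier transform of $e^{-\gamma s}w$. For $\gamma=0$ and $\eta=1$ we get (3.6). In general we get

$$
\begin{aligned}
&(1+|\gamma|)\|e^{-\gamma s}[w]_I\|_2+\|e^{-\gamma s}\{w\}_I\|_2\\
&\qquad\le C_\eta\|e^{-\gamma s}\mathcal R(w)\|_2+C\eta(1+|\gamma|)\|e^{-\gamma s}[w]_J\|_2 .
\end{aligned}\tag{3.7}
$$

Now let $w$ be as in part 1 and let $\lambda\ge16$. For $|s_0|<\pi\lambda/2$ put

$$
\gamma=\tan(s_0/\lambda),\qquad\rho=\rho(s_0)=\sqrt\lambda\cos(s_0/\lambda).
$$

For $|s-s_0|\le\rho$, the ratio $\cos(s/\lambda)/\cos(s_0/\lambda)$ lies in $[3/4,5/4]$, and hence $|(\ln\varphi_\lambda)''|\le2\rho^{-2}$. So on this interval, up to absolute factors, $\varphi_\lambda(s)$ equals $\varphi_\lambda(s_0)e^{-\gamma(s-s_0)}$, and $(1+|\gamma|)\varphi_\lambda$ equals $\widetilde\varphi_\lambda$.

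Apply (3.7) to $\chi((s-s_0)/\rho)w$. The derivative of the cut-off adds at most $C\lambda^{-1/2}(1+|\gamma|)[w]_J$ to $\mathcal R$. Square the result, multiply it by $\rho^{-1}\varphi_\lambda^2(s_0)e^{2\gamma s_0}$ and integrate in $s_0$.

The function $\rho$ has Lipschitz constant at most $1/4$. Therefore, for each $s$, the integrals of $ds_0/\rho(s_0)$ over the sets $\{|s-s_0|\le\rho(s_0)/2\}$ and $\{|s-s_0|\le\rho(s_0)\}$ lie between two positive absolute constants. We obtain (3.5) with $C\eta+C_\eta\lambda^{-1/2}$ in place of $\eta$. It remains to take $\lambda$ large and rename $\eta$. ∎

## 4. Equilibria at Complex Times

### 4.1. The extension

Put

$$
\phi=e^{-ru/2},\qquad\psi=m/\phi,\qquad V(x,t)=\frac r2\int_\Omega K(x,y)(\phi\psi)(y,t)\,dy .
$$

Extend these functions to be even and $2$-periodic in $x$. Then $|V|\le\kappa$, and (1.1) becomes

$$
\psi_t=\psi_{xx}-V\psi,\qquad\phi_t=-\phi_{xx}+V\phi .\tag{4.1}
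$$

Let $G_s$ be the heat semigroup on $\mathbb R$. By the comparison principle,

$$
e^{-\kappa s}G_s\psi(t)\le\psi(t+s)\le e^{\kappa s}G_s\psi(t).\tag{4.2}
$$

The same holds for $\phi$ with time reversed. In particular, $\psi>0$.

In this subsection $d$ may be any positive number, $L$ is given by (2.1), and $C$ is absolute. Note that $\kappa\le3L^2$ and $L^{-2}\le d$.

**Lemma 4.1.** *If $t$ is at distance at least $d/4$ from $-T_0$ and $T$, then*

$$
|\ln\psi(x,t)-\ln\psi(y,t)|\le CL|x-y|+2,
$$

*and the same holds for $\phi$.*

*Proof.* Let $f>0$ be continuous and $2$-periodic, and let $g=\ln G_sf$. The function $e^{x^2/(4s)}G_sf$ is the Laplace transform of a positive measure, so its logarithm is convex. Hence

$$
g(x+y)-g(x)\ge g'(x)y-y^2/(4s).\tag{4.3}
$$

Taking $y=\pm2$, we find $|g'|\le1/(2s)$. Next, suppose that $\ln f(x+y)-\ln f(x)\le\Gamma|y|+B$ for all $x,y$. Then $g$ satisfies the same inequality, and optimizing over $y$ in (4.3) gives $|g'|\le\Gamma+\sqrt{B/s}$.

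Let $s_0=\min(d/8,\kappa^{-1/2})$ and $s_j=2^{-j}s_0$. Let $j_*$ be the first index with $\kappa s_{j_*}\le1$, so that $j_*\le C\ln(2+\kappa)$. Start at the time $t-s_0-\dots-s_{j_*}$ and advance by the steps $s_0,\dots,s_{j_*}$. By (4.2), after the step $s_j$ the function $\ln\psi$ is within $\kappa s_j$ of a function with Lipschitz constant $\Gamma_j$, where

$$
\Gamma_0=1/(2s_0),\qquad\Gamma_{j+1}=\Gamma_j+\sqrt{2\kappa s_j/s_{j+1}}=\Gamma_j+2\sqrt\kappa .
$$

Thus $\Gamma_{j_*}\le CL$. For $\phi$, reverse time. ∎

This lemma is the only source of the logarithm in (2.1). It is a viscous counterpart of the logarithmic velocity bound of [15].

**Theorem 4.2.** *Let $t_0$ be at distance at least $d/2$ from $-T_0$ and $T$. Then $U=\ln\psi$ and $Y=\ln\phi$ extend to holomorphic functions of $t$ in the disc $|t-t_0|<1/(CL^2)$, with values in $W^2_\infty(\mathbb R)$. In this disc, (4.1) holds and*

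$$
|U_x|+|Y_x|\le CL,\qquad|U_t|+|Y_t|+|U_{xx}|+|Y_{xx}|\le CL^2,\qquad|U+Y|\le C(1+L).\tag{4.4}
$$

*Proof.* Let $\rho=c_1L^{-2}$ with $c_1\le1/4$. Put $t_\pm=t_0\pm\rho$, $\psi_-=\psi(t_-)$ and $\phi_+=\phi(t_+)$.

For $|\arg s|\le\pi/4$, the kernel of $G_s$ is bounded by $|s|^{-1/2}e^{-x^2/(6|s|)}$. Hence Lemma 4.1 and (4.2) provide an absolute constant $C_1$, independent of $c_1$, such that

$$
|G_sf|\le C_1\psi_-\sup|f/\psi_-|\qquad\text{for }|\arg s|\le\pi/4,\ |s|\le L^{-2},
$$

$$
C_1^{-1}\psi_-\le\psi(t)\le C_1\psi_-\qquad\text{for }t_-\le t\le t_+ .
$$

The same holds for $\phi$ with the weight $\phi_+$. Since $\int_\Omega\phi\psi=1$, we get $\int_\Omega\psi_-\phi_+\le C_1^2$.

Let $\mathcal Q$ be the open square in $\mathbb C$ with the diagonal $[t_-,t_+]$. Consider pairs $(\psi,\phi)$ which are holomorphic in $t\in\mathcal Q$, continuous, even and $2$-periodic in $x$, and satisfy $|\psi|\le2C_1\psi_-$ and $|\phi|\le2C_1\phi_+$. We use the norm $\sup|\psi/\psi_-|+\sup|\phi/\phi_+|$. For such pairs $|V|\le C\kappa$, and $V$ depends on the pair with Lipschitz constant $C\kappa$. Map a pair to

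$$
\Big(G_{t-t_-}\psi_--\int_{t_-}^tG_{t-s}(V\psi)(s)\,ds,\quad G_{t_+-t}\phi_+-\int_t^{t_+}G_{s-t}(V\phi)(s)\,ds\Big),
$$

with integration along straight segments. Parametrizing the segments by $[0,1]$ shows that the image is holomorphic. The integral terms have norms and Lipschitz constants at most $C\kappa\rho\le3Cc_1$. So for a small absolute $c_1$ this map is a contraction of our set into itself.

The map is also a contraction on the corresponding set of continuous pairs on $(t_-,t_+)$, where the given solution is its fixed point. Hence the holomorphic fixed point extends that solution, and (4.1) persists by the identity theorem.

For $|t-t_0|\le\rho/2$, Cauchy's estimate gives $|\psi_t|\le CL^2\psi_-$, and (4.1) gives $|\psi_{xx}|\le CL^2\psi_-$. Interpolation on intervals of length $1/L$ gives $|\psi_x|\le CL\psi_-$. In a smaller disc of radius $1/(CL^2)$ we have $|\psi(t)-\psi(t_0)|\le\psi(t_0)/2$. There $U$ is defined and has the stated bounds, and likewise for $Y$. The bound for $U+Y=\ln m$ follows because $m(\cdot,t_0)$ has mean $1$. ∎

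### 4.2. An informal explanation of why a few answers suffice

This subsection is not used in the proofs. In real time, a perturbation of $\psi$ with frequency $k$ decays like $e^{-k^2t}$ and is soon hidden by slower ones. In imaginary time it oscillates and keeps its size. Perturbations of $\phi$ oscillate with the opposite sign, so one time series separates the two. The time derivative of a poll is the flux through a threshold. A standing wave can hide only if its flux nearly vanishes at all nearby thresholds, and (2.2) forbids this. On lengths much smaller than $1/L$, the nonlinear and nonlocal terms are small corrections.

## 5. The Uniqueness Theorem

**Theorem 5.1 (the central result).** *Let $\Xi$ be a pattern of exponent $\sigma\ge0$. There is a number $C_0$, depending only on the pattern and its exponent, with the following property. Let $r\ne0$ be constant, let $|r|\,\|K\|_\infty/2\le\kappa$, and let*

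$$
n\ge C_0L .\tag{5.1}
$$

*Then the scale $S_n$ is determining on $(-\tau,0)$ for every $\tau\in(0,d/2]$.*

*Proof.* **Step 1. The system for the difference.** Here and in sections 6 and 7 we measure length in units of $2/n$ and time in units of $4/n^2$. We keep the letters $x,t,V$. All functions are now $n$-periodic in $x$. Let $\mathcal T$ be the rescaled polling period, and fix $t_0\in\mathcal T$.

Put $\varepsilon=2L/n\le2/C_0$. In this section and the next we require $\varepsilon$ to be below finitely many thresholds depending only on the pattern and its exponent. This defines $C_0$. The parameter $\lambda$ is chosen in Step 3, and we require $\varepsilon\lambda\le1$. For small $\varepsilon$, Theorem 4.2 covers the disc $|t-t_0|\le2\lambda$, and the derivative bounds (4.4) hold there with $\varepsilon$ in place of $L$.

Take two equilibria and denote

$$
h=(a,b)=(U_1-U_2,\,Y_1-Y_2),\qquad W=V_1-V_2 .
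$$

From now on $U,Y,\overline m$ are the arithmetic means of $U_l,Y_l,m_l$ over $l=1,2$. By (4.1),

$$
a_t=a_{xx}+2U_xa_x-W,\qquad b_t=-b_{xx}-2Y_xb_x+W .\tag{5.2}
$$

Also,

$$
m_1-m_2=\omega\,(a+b),\qquad\omega=\int_0^1m_1^\theta m_2^{1-\theta}\,d\theta .\tag{5.3}
$$

Let $\Pi(x,t)=\int_0^x(m_1-m_2)\,dy$. Since $\partial_tm_l=(m_l(U_l-Y_l)_x)_x$, we have

$$
\Pi_t=\overline m\,(a_x-b_x)+\omega\,(a+b)(U-Y)_x .\tag{5.4}
$$

Put

$$
D(t)=\max_{x\in X}\big(|\Pi(x,t)|+|\Pi_t(x,t)|\big).
$$

The function $\Pi$ is odd and $n$-periodic. By the definition of $S_n$, therefore,

$$
|\Pi|\le n\delta/2\quad\text{on }X\times\mathcal T .\tag{5.5}
$$

For $j\in\mathbb Z$ let $I_j=I+j$ and $J_j=J+j$. Let $\omega_j$ and $\overline m_j$ be the values of $\omega$ and $\overline m$ at $(j,t_0)$. Then $C_*^{-1}\le\omega_j\le\overline m_j$. For $x\in J_j$ and $|t-t_0|\le2\lambda$, the functions $U_l,Y_l$ are within $C\varepsilon$ of their values at $(j,t_0)$. Hence

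$$
|\omega/\omega_j-1|+|\overline m/\overline m_j-1|\le C\varepsilon .
$$

Together with (5.3) and (5.4), this gives

$$
\mathcal O_{J_j}(h)\le C\varepsilon\{h\}_{J_j}+C_*D .\tag{5.6}
$$

Put $p_k=\overline m_k/n$ for $0\le k<n$. Since $\overline m(\cdot,t_0)$ has mean $1$, we have $\sum_kp_k\le C$, and

$$
\|W\|_\infty\le\frac{3\varepsilon^2}n\int_0^n|m_1-m_2|\,dx\le C\varepsilon^2\sum_kp_k[h]_{I_k}.\tag{5.7}
$$

Consecutive intervals $I_k$ overlap in a unit interval. Comparing the minimizing constants on these overlaps, we get

$$
[h]_{J_j}\le C\sum_{|k-j|\le2}[h]_{I_k},\qquad\{h\}_{J_j}\le C\sum_{|k-j|\le2}\{h\}_{I_k}.\tag{5.8}
$$

**Step 2. Removal of the first order terms.** Let $\beta_j=\beta(\cdot-j)$ and define

$$
c(t)=\frac12\int\beta_j(a-b)\,dx,\qquad w_j=\Big(e^{U-U(j,t_0)}(a-c),\ e^{Y-Y(j,t_0)}(b+c)\Big).\tag{5.9}
$$

The $L_2(J_j)$ norm of $h-c\mathbf e$ is at most $C[h]_{J_j}$. Its values and derivatives on $X\cap J_j$ are at most $C\{h\}_{J_j}$. Therefore

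$$
[w_j-h]_{J_j}\le C\varepsilon[h]_{J_j},\qquad\{w_j-h\}_{J_j}+\mathcal O_{J_j}(w_j-h)\le C\varepsilon\{h\}_{J_j}.\tag{5.10}
$$

By (5.2), the two components of $\partial_tw_j-\mathcal Aw_j$ are

$$
\begin{gathered}
e^{U-U(j,t_0)}\big(-W-c'+(U_t-U_{xx}-U_x^2)(a-c)\big),\\
e^{Y-Y(j,t_0)}\big(W+c'+(Y_t+Y_{xx}+Y_x^2)(b+c)\big).
\end{gathered}\tag{5.11}
$$

Integrating by parts, we find

$$
c'=\int\Big(\tfrac12\beta_j''(a+b)-(\beta_jU_x)_x(a-c)-(\beta_jY_x)_x(b+c)-\beta_jW\Big)dx .
$$

So $|c'|\le C[h]_{J_j}+C\|W\|_\infty$. The only part of (5.11) without a small factor is $-c'\mathbf e$, on which $[\,\cdot\,]_{J_j}$ vanishes. With $\mathcal R$ taken on $J_j$, estimates (5.6), (5.7) and (5.10) now give

$$
\mathcal R(w_j)\le C\varepsilon\{h\}_{J_j}+C\varepsilon\sum_kp_k[h]_{I_k}+C_*D .\tag{5.12}
$$

**Step 3. Application of the Carleman estimate.** On the segment $t=t_0+is$, $|s|\le\pi\lambda/2$, put

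$$
Z=\max_j\big(\|\widetilde\varphi_\lambda[h]_{I_j}\|_2+\|\varphi_\lambda\{h\}_{I_j}\|_2\big).
$$

This number is finite by periodicity. Apply (3.5) to each $w_j$, and use (5.8), (5.10) and (5.12). We obtain

$$
Z\le C(\eta+\varepsilon+C_\eta\varepsilon)Z+C_*C_\eta\|\varphi_\lambda D\|_2 .
$$

Choose $\eta$ with $C\eta\le1/4$, then $\lambda=\lambda_0(\eta)$, and then $\varepsilon$ so small that the first term is at most $Z/2$. It follows that

$$
Z\le C_*\max_{|s|\le\pi\lambda/2}D(t_0+is).\tag{5.13}
$$

**Step 4. Return to real time.** Let $H(t)=[h(t)]_{[0,n]}$. Define $w$ on the circle $\mathbb R/n\mathbb Z$ by (5.9) with $j=0$ and with the constant $1/n$ in place of $\beta_j$. In the $L_2$ norm on the circle, the calculation of Step 2 gives

$$
C_*^{-1}H\le\|w\|\le C_*H,\qquad\|w_t-\mathcal Aw\|\le C_*\|w\| .\tag{5.14}
$$

No smallness is needed here. So (5.14) holds for $|t-t_0|\le2\lambda$. By Theorem 4.2 with a smaller $d$, it also holds on every compact real interval inside the duration of the game. On such intervals, (4.4) and (5.3) give

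$$
E\le C_*H,\qquad H\le C_* .\tag{5.15}
$$

The operator $\mathcal A$ is self-adjoint on the circle. Along $t=t_0+is$ we have $w_s=iw_t$, and therefore $\big|\frac d{ds}\|w\|^2\big|\le C_*\|w\|^2$. Hence, uniformly in $t_0\in\mathcal T$,

$$
C_*^{-1}H(t_0)\le H(t_0+is)\le C_*H(t_0),\qquad|s|\le2\lambda .\tag{5.16}
$$

As in (5.8), $H\le C_*\sum_{0\le j<n}[h]_{I_j}$. So (5.13) and (5.16) yield

$$
H(t_0)\le C_*\max_{|s|\le\pi\lambda/2}D(t_0+is).\tag{5.17}
$$

For real $t$ we use the argument of [1]. Where $w\ne0$, put $F=w_t-\mathcal Aw$ and $\Lambda=(\mathcal Aw,w)/\|w\|^2$. Then

$$
\big|(\ln\|w\|)'-\Lambda\big|\le C_*,\qquad
\Lambda'=\frac{2(\mathcal Aw-\Lambda w,\ \mathcal Aw-\Lambda w+F)}{\|w\|^2}\ge-\frac{\|F\|^2}{2\|w\|^2}\ge-C_* .
$$

Thus $\ln\|w\|$ is within $C_*$ of a convex function, and it cannot tend to $-\infty$ inside the game. Consequently $H$ vanishes either everywhere or nowhere. Moreover, for $t_0<t<t_2$,

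$$
H(t)\le C_*H(t_0)^{\frac{t_2-t}{t_2-t_0}}H(t_2)^{\frac{t-t_0}{t_2-t_0}} .\tag{5.18}
$$

Finally, let $\delta=0$. By (5.5) and the identity theorem, $D=0$ in the disc. By (5.17), $H(t_0)=0$, so $H\equiv0$. This means that $m_1=m_2$ and that $u_1-u_2$ depends only on $t$. The first equation (1.1) shows that $u_1-u_2$ is constant. ∎

**Remark 5.2.** If $L\le1/C_0$, one may take $n=1$. For example, a yes/no question with the threshold $2\sqrt2-2$ is then determining. A constant kernel only adds a linear function of $t$ to $u$. So the kernels $K\equiv\pm1$ tested in [18] may be treated with $\kappa=0$.

## 6. The Accuracy of the Recovered State

We use the two-constants theorem in the following form. Let $f$ be holomorphic in a disc or a rectangle symmetric about the real axis. Suppose that $|f|\le M_1$ there, and that $|f|\le M_0$ at its real points. Then $|f|\le M_0^\theta M_1^{1-\theta}$ on each compact subset, where $\theta\in(0,1)$ depends only on the geometry and is invariant under dilations.

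**Theorem 6.1.** *Let the conditions of Theorem 5.1 hold with $\sigma>0$. Then for every $t_*\in(-\tau,0)$ there is a number $C_*$ such that any two equilibria satisfy*

$$
E(t_*)\le C_*\delta ,
$$

*where $\delta$ is computed on the scale $S_n$.*

*Proof.* We use the variables of section 5 and assume $H\not\equiv0$. Fix $\tau_0\le1$ with $[t_*-\tau_0,t_*+\tau_0]\subset\mathcal T$, and fix $p\ge2$ with $(p+1)\sigma>4$. Put

$$
g(t)=\big(\tau_0^2-(t-t_*)^2\big)^{-p}.
$$

Let $t_1$ maximize $He^{-g}$ on $(t_*-\tau_0,t_*+\tau_0)$. Denote $H_1=H(t_1)$ and $\mu=\tau_0-|t_1-t_*|$. The constants below do not depend on $t_1$. By (5.3) and (5.16),

$$
|\Pi(x,t)|+H(t)\le C_*H_1e^{g(\operatorname{Re}t)-g(t_1)}\quad\text{for }|\operatorname{Re}t-t_1|<\mu,\ |\operatorname{Im}t|<2\lambda .\tag{6.1}
$$

A small number $\mu_0\le\tau_0/8$ will be chosen in Step 1.

**Step 1. The case $\mu\le\mu_0$.** As in the Wiman–Valiron theory, the solution is close to an exponential near the maximum point. Put

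$$
\xi_1=g'(t_1),\qquad\rho=\mu^2,\qquad\rho_1=\mu^{p/2+1}.
$$

Then $|\xi_1|\ge\mu^{-p-1}/C_*$. Within the distance $\mu/2$ of $t_1$ we have $|g'|\le C_*\mu^{-p-1}$ and $|g''|\le C_*\rho_1^{-2}$.

Define $w_j$ by (5.9) with $t_0=t_1$. By (6.1), the function $e^{-\xi_1(t-t_1)}w_j$ is bounded in $L_2(J_j)$ by $C_*H_1$ for $|\operatorname{Re}t-t_1|\le\rho_1$, $|\operatorname{Im}t|\le1$. Put

$$
f_j(s)=\chi(s/\rho)\,w_j(t_1+is).
$$

Cauchy's estimate bounds $\partial_tw_j-\xi_1w_j$ by $C_*H_1/\rho_1$ on the support of $f_j$. Hence

$$
\big\|(\xi-\xi_1)[\widehat f_j]_{I_j}\big\|_2\le C_*\sqrt\rho\,(\rho_1^{-1}+\rho^{-1})H_1 .\tag{6.2}
$$

For small $\varepsilon$, (5.8) and (5.10) imply

$$
\max_j\|\chi(s/\rho)\{h\}_{I_j}\|_2\le2\max_j\|\{f_j\}_{I_j}\|_2 ,\tag{6.3}
$$

and the same inequality for the seminorms $[\,\cdot\,]_{I_j}$. The latter inequality and (5.16) give

$$
\sqrt\rho\,H_1\le C_*\max_j\|[\widehat f_j]_{I_j}\|_2 .\tag{6.4}
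$$

Apply (3.6) to $f_j$, insert (5.12), and take the maximum over $j$. By (5.8) and (6.3), the term $C\varepsilon\{h\}_{J_j}$ is absorbed by the left side. With $D_1=\max_{|s|\le\rho}D(t_1+is)$, we get

$$
\big\||\xi|^{\sigma/2}[\widehat f_j]_{I_j}\big\|_2\le C_*\sqrt\rho\,(\rho^{-1}H_1+D_1).\tag{6.5}
$$

In (6.4), use (6.2) where $|\xi|\le|\xi_1|/2$, and use (6.5) elsewhere. This gives

$$
H_1\le C_*\big(\mu^{p/2}+\mu^{p-1}+\mu^{(p+1)\sigma/2-2}\big)H_1+C_*D_1 .
$$

All three exponents are positive. Fix $\mu_0$ so small that $H_1\le C_*D_1$ follows.

In the disc $|t-t_1|<4\rho$, estimate (6.1) bounds $\Pi$ by $C_*H_1\exp(C_*\mu^{1-p})$. By (5.5), the two-constants theorem and Cauchy's estimate,

$$
D_1\le C_*\rho^{-1}\delta^\theta\big(H_1\exp(C_*\mu^{1-p})\big)^{1-\theta}
$$

with an absolute $\theta>0$. Hence $H_1\le C_*\delta\exp(C_*\mu^{1-p})$. Since $g(t_1)\ge(2\mu)^{-p}$, the choice of $t_1$ yields

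$$
H(t_*)\le H_1e^{g(t_*)-g(t_1)}\le C_*\delta\exp\big(C_*\mu^{1-p}-(2\mu)^{-p}\big)\le C_*\delta .
$$

**Step 2. The case $\mu>\mu_0$.** By (6.1), $|\Pi|\le C_*H_1$ in the rectangle $|\operatorname{Re}t-t_1|<\mu_0/2$, $|\operatorname{Im}t|<2\lambda$. Hence (5.5), the two-constants theorem, Cauchy's estimate and (5.17) give

$$
H_1\le C_*\delta^\theta H_1^{1-\theta},
$$

where $\theta>0$ depends only on $\mu_0$ and $\lambda$. So $H(t_*)\le H_1\le C_*\delta$.

In both cases, (5.15) completes the proof. ∎

## 7. The Accuracy of the Forecast

**Theorem 7.1.** *Let the conditions of Theorem 5.1 hold, and let $0\le t<T$. The following estimates hold uniformly over all pairs of equilibria, with the polls taken on the scale $S_n$.*

*1. There is $\theta>0$ such that $E(t)\le C_*\delta^\theta$.*

*2. If $\sigma>0$, then $E(t)\le C_*\delta^\theta$ for every $\theta\in(0,1-t/T)$.*

*3. Let $\sigma>0$, $\theta\in(0,1-t/T)$ and $\delta_0\in(0,1/2)$. There are at most $C_*\ln(1/\delta_0)$ dates in $[-\tau,0]$, independent of the equilibria, with the following property. If $|P_1-P_2|\le\delta_0$ on $S_n$ at these dates, then $E(t)\le C_*\delta_0^\theta$.*

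*Proof.* Note that $\delta\le1$. By (5.15) and (5.16), $|\Pi|\le C_*$ for $\operatorname{Re}t\in\mathcal T$, $|\operatorname{Im}t|<2\lambda$. As in Step 2 of the previous proof, this gives $H(t_0)\le C_*\delta^{\theta_0}$ at the midpoint $t_0$ of $\mathcal T$, with some $\theta_0>0$. Part 1 follows from (5.15) and (5.18).

For part 2, choose $t_0<0$ close to $0$ and $t_2<T$ close to $T$ with $(t_2-t)/(t_2-t_0)\ge\theta$. The proof of Theorem 6.1 gives $H(t_0)\le C_*\delta$. Now apply (5.15) and (5.18).

For part 3, take $q$ Chebyshev points of $[-\tau,0]$. By Theorem 4.2, $P_1-P_2$ is holomorphic and uniformly bounded in a fixed neighborhood of this interval. Its interpolation error is therefore at most $C_*e^{-q/C_*}$, and the Lebesgue constant is at most $C\ln(q+1)$ [24, Chapters 8 and 15]. With $q$ of the order $\ln(1/\delta_0)$, we get $\delta\le C_*\delta_0\ln(q+1)$. Apply part 2 with a slightly larger exponent. ∎

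**Remark 7.2.**

1. Under the conditions of part 3, suppose that the polls are measured with errors at most $\delta_0/4$. Then any equilibrium fitting them to that tolerance is a forecast with the error at most $C_*\delta_0^\theta$. No initial guess and no bound on the solution are involved. We do not construct here an algorithm for finding such a fit.
2. The Hopf–Cole transformation requires a constant $r$. The variable coefficient $r(x,t)$ allowed in [18] is not covered.

## 8. Sharpness of the Results

### 8.1. The number of answers

The next theorem covers arbitrary linear statistics of the density, including the shares of the answers of any scale.

**Theorem 8.1.** *There is an absolute constant $C$ with the following property. For any $r\ne0$ and $g_1,\dots,g_N\in L_1(\Omega)$, there is a smooth kernel with $|r|\,\|K\|_\infty/2\le CN^2$ for which two stationary equilibria have different densities and the same values $\int_\Omega g_km\,dx$, $k=1,\dots,N$.*

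*Proof.* Fix a nonzero $\beta_0\in C_0^\infty(0,1)$ with mean zero and $|\beta_0|\le1/2$. Consider the functions

$$
f(x)=\sum_{j=0}^{2N-1}c_j\beta_0(2Nx-j)\quad\text{with}\quad|c_j|\le1,\quad\int_\Omega g_kf\,dx=0\ \ (k=1,\dots,N).
$$

The admissible vectors $(c_j)$ form a nonempty polytope. At a vertex of it, at least $N$ coordinates equal $\pm1$. For this choice $\|f\|_{L_2}^2\ge\|\beta_0\|_{L_2}^2/2$. Put

$$
m=1+f,\qquad V=\frac{(\sqrt m)''}{\sqrt m},\qquad K(x,y)=\frac{2V(x)f(y)}{r\|f\|_{L_2}^2}.
$$

Then $|V|\le CN^2$, which gives the bound on $K$. Also, $\int_\Omega K\,dy=0$ and $\int_\Omega Km\,dy=2V/r$. Hence both $(0,1)$ and $(-r^{-1}\ln m,\,m)$ solve (1.1). ∎

Thus, for fixed $T_0,T$ and large $\kappa$, the least number of answers of a scale that is determining for all kernels of strength $\kappa$ lies between constant multiples of $\sqrt\kappa$ and $\sqrt\kappa\ln\kappa$. We do not know whether the logarithm is needed.

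In the remaining examples $K=0$, and we compare with the equilibrium $(u,m)=(0,1)$.

### 8.2. Rational thresholds

Let all thresholds be multiples of $1/q$. The equilibrium

$$
u=0,\qquad m=1+\tfrac12e^{-\pi^2q^2(t+T_0)}\cos\pi qx
$$

has the same polls as $(0,1)$ at all times. So an equally spaced scale is not determining, however many answers it has.

### 8.3. The exponent of the forecast

For an integer $q\ge1$, the pair

$$
m=1+\tfrac12e^{-\pi^2q^2(T-t)}\cos\pi qx,\qquad u=-\frac2r\ln m
$$

is an equilibrium. For every scale, $\delta\le e^{-\pi^2q^2T}$, while $E(t)\ge\frac13e^{-\pi^2q^2(T-t)}$. Letting $q\to\infty$, we see that Theorem 7.1 fails for every $\theta>1-t/T$.

### 8.4. Higher dimensions

Consider the MFGS on $\Omega=(0,1)^k$, $k\ge2$, with the data $\int_\Omega g_jm\,dx$ for fixed $g_1,\dots,g_N\in L_2(\Omega)$. Let $t_0\in(-\tau,0)$.

For large $\Lambda$, the nonconstant Neumann eigenfunctions with eigenvalues at most $\Lambda$ span a space whose dimension has the order $\Lambda^{k/2}$. Hence this space contains a function $f$ with $\|f\|_{L_2}=1$ and

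$$
\int_\Omega g_j\,\Delta^lf\,dx=0\qquad\text{for }1\le j\le N,\ 0\le l<q,
$$

where $q\ge c_2\Lambda^{k/2}$ and $c_2=c_2(k,N)>0$. For large $\Lambda$, the pair

$$
u=0,\qquad m=1+e^{-(T_0+1)\Lambda}e^{(t-t_0)\Delta}f
$$

has a positive density and is an equilibrium. We have $E(t_0)=e^{-(T_0+1)\Lambda}$, and Taylor's formula gives

$$
\delta\le\max_j\|g_j\|_{L_2}\,e^{\Lambda\tau}\Big(\frac{e\Lambda\tau}q\Big)^qE(t_0).
$$

If $k=2$ and $\tau$ is small, then $\delta/E(t_0)\to0$ as $\Lambda\to\infty$, so there is no Lipschitz estimate at $t_0$. If $k\ge3$, then for every $\tau$ the number $\delta$ decays faster than any power of $E(t_0)$, so there is no Hölder estimate either. The restriction to one sentiment variable in Theorem 6.1 is therefore necessary.
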